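# The Price of On-line-to-Batch Conversion for Ensembles of Structured Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn an ensemble of $p$ black-box predictors of $l$ substructures is to run an on-line algorithm over path experts and convert its output to a batch hypothesis. We determine how much the resulting guarantee can lose in two settings.

For the Hamming loss and learners that commit to a random path expert, the minimax regret per round is at most $O(\sqrt{\log\log(lp)})$ times the minimax batch excess risk. This holds for every set of path experts and every sample size $T$, and some sets attain this factor. The upper bound extends to linear optimization over any compact subset of $\mathbb R^d$ with loss vectors ranging over $[-1,1]^d$.

For non-additive losses and learners that may output any sequence, the conversion can be responsible for the entire dependence on $l$. For infinitely many $l$, we construct a Lipschitz loss over an alphabet of size at most $l$ whose minimax regret per round is $\Theta(\min\{1,\sqrt{l\log p/T}\})$, the largest order possible. Its batch excess risk is only $O(\log(2T)\sqrt{\log p/T})$. The batch bound rests on a Kakeya inequality for algebraic curves. All of our results concern statistical, not computational, complexity.

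## 1. Introduction

In speech recognition, tagging and translation, the output is a sequence of substructures, and several trained systems are often available. Cortes, Kuznetsov & Mohri (2014) proposed to combine $p$ such systems by selecting one of them at each of $l$ positions. Each selection is called a *path expert*.

Their first solution to this batch problem runs an on-line algorithm over the path experts and converts its output. If the algorithm has regret $R_T$, the expected excess risk is at most $R_T/T$. This gives $O(\sqrt{l\log p/T})$ for every bounded loss. Later work on path experts with non-additive losses also proceeds through regret (Cortes et al., 2015; 2019).

This route protects the learner against an adversary that the batch problem does not contain. We call the ratio of the minimax regret per round to the minimax batch excess risk the *price of conversion*. With one position and binary labels, both quantities are of order $\min\{1,\sqrt{\log p/T}\}$, so the price is constant. With several positions, two new kinds of interaction appear: constraints on the set of paths, and a loss that does not decompose. We show that their effects are very different.

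**Constraints cost very little.** For the Hamming loss and learners that commit to a random path, the price is $O(\sqrt{\log\log(lp)})$ for every set of paths (Theorem 1). This order is attained (Theorem 5). More generally, on any compact domain in $\mathbb R^d$, on-line linear optimization with loss vectors in $[-1,1]^d$ is at most $O(\sqrt{\log\log d})$ times harder than its stochastic counterpart. Standard bounds give only $O(\sqrt{\log d})$.

**A non-additive loss can cost a factor of $l$ in the number of examples.** For infinitely many $l$, we construct a loss for which on-line learning to constant accuracy takes $\Theta(l\log p)$ rounds. A batch learner that may output any sequence needs a number of examples independent of $l$ (Theorem 6). The loss is a truncated Hamming distance to the nearest correct sequence, over an alphabet of size at most $l$.

Section 2 describes the learning scenario. Sections 3 and 4 treat additive and non-additive losses, and Section 5 discusses related work.

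## 2. Learning scenario

The output space is $\mathcal Y=\Sigma^l$, where $\Sigma$ is a finite alphabet with at least two symbols. On input $\mathbf x$, expert $j\in[p]$ predicts $h_j^k(\mathbf x)$ at position $k\in[l]$. Since the experts are black boxes, we identify $\mathbf x$ with the matrix of these predictions and allow every matrix in $\Sigma^{l\times p}$.

A path expert $\mathsf h=(j_1,\ldots,j_l)$ predicts $\mathsf h(\mathbf x)=(h^1_{j_1}(\mathbf x),\ldots,h^l_{j_l}(\mathbf x))$. The learner competes with a known set $\mathsf H\subseteq[p]^l$. A loss $L(\widehat{\mathbf y},\mathbf y)\in[0,1]$ is defined for every prediction $\widehat{\mathbf y}\in\mathcal Y$ and every label $\mathbf y$ in a set of admissible sequences.

We distinguish two kinds of learners.

- A *path learner* draws a path from a distribution over $\mathsf H$ chosen before it sees the current input. Weighted majority and Follow-the-Perturbed-Leader over paths are of this kind.
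- An *unrestricted learner* sees the input and may output any sequence, possibly at random. Position-wise majority votes are of this kind.

For either kind, the minimax regret and the minimax excess risk are

$$R_T=\inf\ \sup_{(\mathbf x_t,\mathbf y_t)_{t\le T}}\Big(\mathbb E\sum_{t=1}^T L(\widehat{\mathbf y}_t,\mathbf y_t)-\min_{\mathsf h\in\mathsf H}\sum_{t=1}^T L(\mathsf h(\mathbf x_t),\mathbf y_t)\Big),$$

$$\mathcal E_T=\inf\ \sup_{\mathcal D}\Big(\mathbb E[L(\widehat{\mathbf y},\mathbf y)]-\min_{\mathsf h\in\mathsf H}\mathbb E[L(\mathsf h(\mathbf x),\mathbf y)]\Big).$$

The first infimum is over on-line learners. The second is over learners trained on $T$ i.i.d. examples from $\mathcal D$ and tested on a fresh one.

Using the on-line hypothesis of a uniformly random round shows that $\mathcal E_T\le R_T/T$; see Cesa-Bianchi et al. (2004) for high-probability versions. The price of conversion is $R_T/(T\mathcal E_T)$. It measures the slack in the best guarantee obtainable from a worst-case regret bound.

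Throughout, $\log$ has base 2, and $\sigma_1,\sigma_2,\ldots$ are independent uniform signs. We use Khintchine's inequality in the form $\mathbb E|\sigma_1+\cdots+\sigma_b|\ge\sqrt{b/2}$.

## 3. Additive losses

In this section, we consider path learners and the normalized Hamming loss. Let $u_{\mathsf h}\in\{0,1\}^{lp}$ be the indicator of the pairs $(k,j_k)$. Set $c_{kj}=1$ if expert $j$ errs at position $k$, and $c_{kj}=-1$ otherwise. Then

$$L_{\rm Ham}(\mathsf h(\mathbf x),\mathbf y)=\frac12+\frac{\langle c,u_{\mathsf h}\rangle}{2l},$$

and every sign vector $c$ can occur.

It therefore suffices to study the following problem. The learner selects a random point $u$ of a nonempty compact set $U\subset\mathbb R^d$ and incurs the loss $\langle c,u\rangle$. The vectors $c$ range over any fixed set between $\{-1,1\}^d$ and $[-1,1]^d$. We write $R_T(U)$ and $\mathcal E_T(U)$ for the two minimax quantities.

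**Theorem 1.** *There is an absolute constant $C$ such that, for every $d\ge4$, every nonempty compact $U\subset\mathbb R^d$ and every $T\ge1$,*

$$\mathcal E_T(U)\le\frac{R_T(U)}{T}\le C\sqrt{\log\log d}\;\mathcal E_T(U).$$

*In particular, for the Hamming loss, path learners and $lp\ge4$, every $\mathsf H\subseteq[p]^l$ has price $O(\sqrt{\log\log(lp)})$.*

When $U$ is convex, the same bound holds for the class of convex losses with subgradients in $[-1,1]^d$. Indeed, linearization reduces the on-line problem to the linear one, while the batch problem contains the linear one.

### 3.1. Rademacher complexities

Let $\Delta$ be the $\ell_1$-diameter of $U$, and define

$$\mathfrak R_T=\sup_{z_1,\ldots,z_T\in[-1,1]^d}\ \mathbb E\max_{u\in U}\sum_{t=1}^T\sigma_t\langle z_t,u\rangle .$$

The sequential complexity $\mathfrak R^{\rm seq}_T$ is defined in the same way, except that $z_t$ may depend on $\sigma_1,\ldots,\sigma_{t-1}$. By convexity, both suprema are attained at sign vectors. The next two lemmas collect standard facts.

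**Lemma 2.** *The following inequalities hold:*

$$\mathfrak R_T^{\rm seq}\le R_T(U)\le2\mathfrak R_T^{\rm seq},\qquad \tfrac18\mathfrak R_T\le T\mathcal E_T(U)\le2\mathfrak R_T,\qquad \Delta\sqrt T\le3\mathfrak R_T .$$

*Proof.* The bound $R_T(U)\le2\mathfrak R_T^{\rm seq}$ is the sequential symmetrization theorem of Rakhlin et al. (2015). Against the losses $c_t=-\sigma_tz_t$, every learner has expected loss zero, which gives $R_T(U)\ge\mathfrak R_T^{\rm seq}$. Empirical risk minimization and classical symmetrization give $T\mathcal E_T(U)\le2\mathfrak R_T$.

For the batch lower bound, let the sign vectors $z_1,\ldots,z_{8T}$ attain $\mathfrak R_{8T}$. Draw $\sigma_1,\ldots,\sigma_{8T}$ once, and let each example be $-\sigma_iz_i$ with $i$ uniform in $[8T]$. The best point has expected risk $-\mathfrak R_{8T}/(8T)$. The learner sees at most $T$ of the signs, and its output is independent of the others. Its expected risk is therefore at least $-\mathfrak R_T/(8T)$.

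Repeating each of $T$ vectors eight times and applying Jensen's inequality gives

$$\mathfrak R_{8T}\ge\mathbb E|\sigma_1+\cdots+\sigma_8|\,\mathfrak R_T\ge2\mathfrak R_T.$$

Thus $T\mathcal E_T(U)\ge\mathfrak R_T/8$.

Finally, take $u,u'\in U$ at distance $\Delta$ and set $z_t=\operatorname{sign}(u-u')$ for all $t$. Then $\mathfrak R_T\ge\frac\Delta2\sqrt{T/2}$. □

**Lemma 3.** *Let $1\le n\le T$ be integers, and let $\mu$ be the expected maximum of $2^n$ independent sums of $T$ uniform signs. Then $\frac13\sqrt{nT}\le\mu\le\frac65\sqrt{nT}$.*

*Proof.* The sub-Gaussian maximal inequality gives $\mu\le\sqrt{2Tn\ln2}$.

For the lower bound, hold a knock-out tournament with $n$ rounds. Round $i$ is decided by the $i$th segment of $b=\lfloor T/n\rfloor$ signs. Each of these $n$ segment sums of the winner is distributed as the maximum of two independent segment sums, so its expectation is at least $\sqrt b/2$. The unused signs have mean zero. Hence $\mu\ge n\sqrt b/2\ge\sqrt{nT/8}$. □

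### 3.2. Upper bound on the price

We split the gain of an adaptive adversary according to time and to the size of its deviations. This produces a $J\times J$ array with $J\le\log\log d$. We then show that a non-adaptive adversary can collect an entire diagonal of the array at once.

Set $n_i=256^i$ for $i\ge1$, and let $J$ be the least positive integer with $n_J\ge\log d$. Assume for now that $T\ge J$. Partition the rounds into $J$ consecutive blocks of length at most $\tau=\lceil T/J\rceil\le2T/J$.

Fix adaptive vectors $z_t$ attaining $\mathfrak R_T^{\rm seq}$, and let $X\in U$ be a corresponding maximizer, viewed as a function of the signs. Let $\mathcal F_s$ be generated by the signs of the first $s$ blocks, and define

$$X_s=\mathbb E[X\mid\mathcal F_s],\qquad Y_s=X_s-X_{s-1},\qquad S_s=\sum_{t\text{ in block }s}\sigma_tz_t .$$

Each $X_s$ lies in the convex hull of $U$, so $\|Y_s\|_1\le\Delta$. Since $S_s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-1}$,

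$$\mathfrak R_T^{\rm seq}=\sum_{s=1}^J\mathbb E\langle Y_s,S_s\rangle. \tag{1}$$

For a coordinate $e\in[d]$, let $B_{s,i,e}$ be the event $|S_{s,e}|>4\cdot16^i\sqrt\tau$. By Azuma's inequality,

$$\Pr[B_{s,i,e}\mid\mathcal F_{s-1}]\le\eta_i:=2\exp(-8n_i). \tag{2}$$

The entries of the array are

$$\Gamma_{s,i}=\sum_{e=1}^d\mathbb E\big[|Y_{s,e}|\,\mathbf 1_{B_{s,i,e}}\big].$$

**Lemma 4.** *Let $1\le a\le b$ and $\kappa$ be integers with $n_b\le T$ and $1\le a+\kappa\le b+\kappa\le J$. Then*

$$\sum_{i=a}^b16^i\,\Gamma_{i+\kappa,i}\le\frac{24\,\mathfrak R_T}{\sqrt T}.$$

*Proof.* Write $\Gamma_i=\Gamma_{i+\kappa,i}$.

*A tree of histories.* We build a tree whose root has level $a-1$. The root is labeled by uniform signs for the first $a-1+\kappa$ blocks. For $i=a,\ldots,b$, every node of level $i-1$ has $N_i=2^{n_i}$ children. Each child extends the label of its parent by fresh signs for block $i+\kappa$.

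The label of a node $v$ of level $i$ determines values of $X_{i+\kappa}$ and $Y_{i+\kappa}$, which we denote by $X(v)$ and $Y(v)$. A non-root node *marks* $e$ if its label satisfies $B_{i+\kappa,i,e}$.

We will repeatedly use the following consequence of (2). Given any labels outside the subtree rooted at a non-root node $v$ of level $i$, the vector $Y(v)$ has mean zero, and $v$ marks $e$ with probability at most $\eta_i$.

The number of nodes of level $i$ is $M_i=N_a\cdots N_i\le2^{2n_i}$. Thus

$$\rho_i:=\sum_{j=i}^bM_j\eta_j\le\exp(-6n_i).$$

*Non-adaptive loss vectors.* Say that $v$ *owns* $e$ if $v$ marks $e$ and no other node of the same or a greater level marks $e$. Each coordinate has at most one owner. Define

$$\omega_e(v)=\operatorname{sign}(Y_e(v))\,\mathbf 1_{v\text{ owns }e}.$$

Draw independent signs $\xi_{t,v}$ for all $t\in[T]$ and all non-root nodes $v$. Given the labels, the $T$ vectors $\sum_v\xi_{t,v}\,\omega(v)$ are independent, symmetric, and lie in $[-1,1]^d$. With $G_v=\sum_t\xi_{t,v}$, it follows that

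$$\mathfrak R_T\ge\mathbb E\max_{u\in U}\sum_vG_v\langle\omega(v),u\rangle. \tag{3}$$

Descend from the root by always choosing the child with the largest $G_v$, breaking ties uniformly. Let $v^*$ be the leaf reached. Since $X(v^*)$ lies in the convex hull of $U$, we may substitute it for $u$ in (3).

Let $\mu_i$ be the expected maximum of $N_i$ independent copies of $G_v$. Let $\overline X(v)$ be the average of $X$ over the leaves in the subtree of $v$. Let $\widetilde X(v)$ be the average of $\overline X(w)$ over the siblings $w\ne v$. For $v$ of level $i$, we claim that

$$\mathbb E[G_vX(v^*)\mid\text{labels}]=\frac{\mu_i}{M_i}\big(\overline X(v)-\widetilde X(v)\big).$$

If the descent misses the parent of $v$, then $G_v$ is never examined and contributes zero. The descent reaches that parent with probability $N_i/M_i$. In that case, symmetry and $\mathbb EG_v=0$ give

$$\mathbb E[G_v\mathbf 1_{v\text{ chosen}}]=\frac{\mu_i}{N_i},\qquad \mathbb E[G_v\mathbf 1_{w\text{ chosen}}]=-\frac{\mu_i}{N_i(N_i-1)}$$

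for each sibling $w$. The remaining descent is uniform and independent of $G_v$, which proves the claim.

Fixing one node $v_i$ at each level, we obtain by symmetry

$$\mathfrak R_T\ge\sum_{i=a}^b\mu_i\,\mathbb E\big\langle\omega(v_i),\overline X(v_i)-\widetilde X(v_i)\big\rangle. \tag{4}$$

*The contribution of one level.* Let $v=v_i$ have parent $v'$, and write

$$\overline X(v)-\widetilde X(v)=Y(v)+\big(\overline X(v)-X(v)\big)-\big(\widetilde X(v)-X(v')\big).$$

For the first term, condition on the label of $v$. Some other node of level at least $i$ marks $e$ with probability at most $\rho_i$. Therefore

$$\mathbb E\langle\omega(v),Y(v)\rangle\ge(1-\rho_i)\Gamma_i .$$

The second term is the sum, over $j>i$, of the average of $Y(w)$ over the descendants $w$ of $v$ at level $j$. Fix such a node $w$ and a coordinate $e$. Let $D$ be the event that some node in the subtree of $w$, including $w$, marks $e$.

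We can write $\omega_e(v)=\alpha(1-\mathbf 1_D)$, where $\alpha\in\{-1,0,1\}$ depends only on labels outside that subtree. Since $\mathbb E[\alpha Y_e(w)]=0$,

$$\big|\mathbb E[\omega_e(v)Y_e(w)]\big|\le\mathbb E\big[|Y_e(w)|\mathbf 1_D\big]\le\mathbb E\big[|Y_e(w)|\mathbf 1_{w\text{ marks }e}\big]+\rho_j\,\mathbb E|Y_e(w)| .$$

Summing over $e$, averaging over $w$ and summing over $j$ gives

$$\big|\mathbb E\langle\omega(v),\overline X(v)-X(v)\rangle\big|\le\sum_{j=i+1}^b(\Gamma_j+\rho_j\Delta).$$

The third term depends only on labels outside the subtree of $v$ and has $\ell_1$-norm at most $\Delta$. Since $\omega_e(v)$ vanishes unless $v$ marks $e$,

$$\big|\mathbb E\langle\omega(v),\widetilde X(v)-X(v')\rangle\big|\le\eta_i\Delta\le\rho_i\Delta .$$

*Summing the levels.* Lemma 3 gives $\frac1316^i\sqrt T\le\mu_i\le\frac6516^i\sqrt T$, and hence $\sum_{i<j}\mu_i\le\mu_j/4$. Substituting the three estimates into (4) yields

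$$\mathfrak R_T\ge\sum_{i=a}^b\mu_i\Big(\frac34-\rho_i\Big)\Gamma_i-\frac54\Delta\sum_{i=a}^b\mu_i\rho_i\ge\frac{\sqrt T}{6}\sum_{i=a}^b16^i\Gamma_i-\Delta\sqrt T .$$

The result follows from $\Delta\sqrt T\le3\mathfrak R_T$. □

*Proof of Theorem 1.* By Lemma 2, it suffices to show that $\mathfrak R_T^{\rm seq}=O(\sqrt J\,\mathfrak R_T)$. If $T<J$, then $\mathfrak R_T^{\rm seq}\le T\Delta\le3\sqrt J\,\mathfrak R_T$.

Suppose that $T\ge J$. Considering the largest $i$ for which $B_{s,i,e}$ holds shows that

$$|S_{s,e}|\le64\sqrt\tau\Big(1+\sum_{i\ge1}16^i\mathbf 1_{B_{s,i,e}}\Big).$$

In view of (1),

$$\mathfrak R_T^{\rm seq}\le64\sqrt\tau\Big(J\Delta+\sum_{s=1}^J\sum_{i\ge1}16^i\Gamma_{s,i}\Big).$$

For $i>J$, we have $\Gamma_{s,i}\le d\eta_i\Delta\le2\exp(-7n_i)\Delta$. These terms contribute at most $J\Delta$ to the double sum. If $n_i>T$, then $B_{s,i,e}$ is empty, because $|S_{s,e}|\le\tau\le T$.

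The remaining pairs $(s,i)$ lie on at most $2J$ diagonals, and Lemma 4 applies to each of them. Thus

$$\mathfrak R_T^{\rm seq}\le64\sqrt{\frac{2T}J}\Big(2J\Delta+\frac{48J\,\mathfrak R_T}{\sqrt T}\Big)\le5000\sqrt J\,\mathfrak R_T .$$

Since $J\le\log\log d$, the theorem follows. □

### 3.3. Example of tightness

In the following construction, a choice among many experts determines how the experts are numbered in every smaller choice. An adaptive adversary can resolve the choices from largest to smallest and profit from each. A non-adaptive one gains, up to a constant factor, as much as from a single choice.

**Theorem 5.** *For every $J\ge1$, there are $l,p$ with $\log\log(lp)\le2J+2$ and a set $\mathsf H\subseteq[p]^l$ whose price, for the Hamming loss and path learners, is at least $\sqrt J/68$ for every $T\ge J4^J$.*

*Proof.* In this proof, let $n_j=4^j$, $N_j=2^{n_j}$ and $n=n_1+\cdots+n_J$. The paths are indexed by $s=(s_1,\ldots,s_J)$, with $s_j\in\mathbb F_2^{n_j}$. Padding with zeros, we view $s_{>j}=(s_{j+1},\ldots,s_J)$ as an element of the field $\mathbb F_{2^n}$.

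The positions form $J$ groups, and group $j$ has $m_j=2^{n+J-j}$ positions. Assign a field element $\alpha_k$ to each position $k$ of group $j$, using all elements equally often. Let $\phi_k(P)$ consist of the first $n_j$ bits of $\alpha_kP$. At position $k$, path $s$ selects the expert numbered

$$s_j+\phi_k(s_{>j})\in\mathbb F_2^{n_j}.$$

Thus $p=N_J$ and $\log(lp)\le3\cdot4^J$. Set $M=2^{n+J}$, so that $m_j\sqrt{n_j}=M$ for all $j$ and $\sum_jm_j\le M$.

*The sequential complexity.* We use phases $j=J,J-1,\ldots,1$, in this order. Phase $j$ consists of $n_j$ runs of $b_j=\lfloor T/(Jn_j)\rfloor$ rounds, and it determines $s_j$. In particular, $s_{>j}$ is known when phase $j$ starts.

During run $i$, the entry of $z_t$ at position $k$ of group $j$ and expert $r\in\mathbb F_2^{n_j}$ is $(-1)^{(r+\phi_k(s_{>j}))_i}$. All other entries are zero, as are the vectors of any unused rounds. At the end of the run, choose $(-1)^{s_{j,i}}$ to agree with the sign of the sum of the $\sigma_t$ in that run. The resulting path shows that

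$$\mathfrak R_T^{\rm seq}\ge\sum_{j=1}^Jm_jn_j\sqrt{b_j/2}\ge\tfrac12M\sqrt{JT}.$$

*The classical complexity.* Fix $z_1,\ldots,z_T$. At each position of group $j$, subtract from $z_t$ its average over the $N_j$ experts in use. This changes the sums of all paths by the same mean-zero variable.

The contribution of group $j$ to path $s$ is now $Z_j(s_{\ge j})=\sum_t\sigma_t\beta_t(s_{>j},s_j)$, where

$$\beta_t(P,w)=m_j\,\mathbb E_{k,r}\big[z_t(k,r)\psi_{P,w}(k,r)\big],\qquad \psi_{P,w}(k,r)=N_j\mathbf 1_{r=w+\phi_k(P)}-1 .$$

Here $k$ is uniform in group $j$ and $r$ is uniform in $\mathbb F_2^{n_j}$. Note that $|\beta_t|\le2m_j$.

For $P\ne P'$, the difference $\phi_k(P)-\phi_k(P')$ is uniform. Hence, for fixed $w$, the functions $\psi_{P,w}$ are orthogonal, with squared norm $N_j-1$. Bessel's inequality gives $\sum_P\beta_t(P,w)^2\le m_j^2N_j$, and therefore

$$\sum_{s_{\ge j}}\operatorname{Var}Z_j(s_{\ge j})\le Tm_j^2N_j^2 .$$

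Call $s_{\ge j}$ *heavy* if its variance exceeds $Tm_j^2/N_j^2$, and *light* otherwise. There are at most $N_j^4$ heavy values. A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\operatorname{Var}Z)^2$, so

$$\mathbb E\max_{\text{light}}|Z_j|\le\Big(3\sum_{\text{light}}(\operatorname{Var}Z_j)^2\Big)^{1/4}\le2m_j\sqrt T .$$

Split the sum of each path at the least $j$ for which $s_{\ge j}$ is heavy, if there is one. This gives

$$\max_s\sum_jZ_j\le\sum_j\max_{\text{light}}|Z_j|+Z^*,\qquad Z^*=\max\Big\{0,\ \max_j\max_{s_{\ge j}\text{ heavy}}\sum_{j'\ge j}Z_{j'}\Big\}.$$

The innermost sum depends only on $s_{\ge j}$ and has coefficients bounded by $4m_j$. By Hoeffding's inequality and the union bound, for $x\ge14$,

$$\Pr[Z^*>xM\sqrt T]\le\sum_j2^{4n_j}\exp(-x^2n_j/32)\le\sum_j\exp(-x^2n_j/64).$$

Integrating gives $\mathbb EZ^*\le15M\sqrt T$, and hence $\mathfrak R_T\le17M\sqrt T$. By Lemma 2, the price is at least $\mathfrak R_T^{\rm seq}/(2\mathfrak R_T)\ge\sqrt J/68$. □

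## 4. Non-additive losses

In this section, all paths are allowed and learners are unrestricted. Under the binary Hamming loss, this setting has constant price, since it consists of $l$ separate problems with $p$ experts each. We show that a non-additive loss behaves very differently.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. For infinitely many $l$, there are an alphabet of size at most $l$, a set of admissible labels and a loss $L$ with values in $[0,1]$ such that:*

1. *$L(\mathbf y,\mathbf y)=0$, and changing one predicted symbol changes the loss by at most $C/l$;*
2. *for $\mathsf H=[p]^l$, unrestricted learners, and all $p\ge2$ and $T\ge1$,*

$$\frac{R_T}T\ge c\min\Big\{1,\sqrt{\frac{l\log p}T}\Big\},\qquad \mathcal E_T\le C\log(2T)\sqrt{\frac{\log p}T}.$$

Exponential weights over the $p^l$ paths has regret $O(\sqrt{Tl\log p})$ for every loss in $[0,1]$ (Cesa-Bianchi & Lugosi, 2006). Thus no loss is harder on-line, up to a constant factor. The batch bound, apart from the factor $\log(2T)$, is the rate for selecting one of $p$ binary classifiers.

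### 4.1. Definition of the loss

Let $q=2^{12}$. Garcia & Stichtenoth (1995) constructed function fields over $\mathbb F_q$ whose genus tends to infinity and whose ratio of rational places to genus tends to $\sqrt q-1=63$. For infinitely many $g$, we can therefore fix a function field of genus $g$ with distinct rational places $P_\infty,P_1,\ldots,P_n$, where $n=42g$.

Let $\mathcal V_a$ be the space of functions with a pole of order at most $a$ at $P_\infty$ and no other pole. Fix a uniformizer $\varpi$ at $P_\infty$. For $f\in\mathcal V_a$, define $\operatorname{lc}_a(f)=(\varpi^af)(P_\infty)$. These objects play the roles of polynomials of degree at most $a$ and their coefficient of degree $a$.

We need three standard facts (Stichtenoth, 2009).

- **(F1)** The map $\operatorname{lc}_a$ is linear and vanishes on $\mathcal V_{a-1}$. If $f\in\mathcal V_a$ and $f'\in\mathcal V_{a'}$, then $ff'\in\mathcal V_{a+a'}$ and $\operatorname{lc}_{a+a'}(ff')=\operatorname{lc}_a(f)\operatorname{lc}_{a'}(f')$.
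- **(F2)** A nonzero element of $\mathcal V_a$ has at most $a$ zeros, counted with multiplicity.
- **(F3)** For every $a\ge2g$, there is $\varphi_a\in\mathcal V_a$ with $\operatorname{lc}_a(\varphi_a)=1$. This follows from the Riemann–Roch theorem.

Identify $\mathbb F_q$ linearly with $\mathbb F_2^{12}$. The $l=12n=504g$ positions form $n$ groups of twelve, and the alphabet is $\Sigma=\{2g,\ldots,3g\}\times\{0,1\}$.

For $2g\le a\le3g$ and $f\in\mathcal V_a$, let $\mathbf w(a,f)$ be the sequence whose $r$th symbol in group $k$ is

$$\big(a,\ \text{the $r$th bit of }f(P_k)\big).$$

We call $a$ its *tag*. The admissible labels form two classes:

$$A_b=\{\mathbf w(a,f):2g\le a\le3g,\ f\in\mathcal V_a,\ \operatorname{lc}_a(f)=b\},\qquad b\in\{0,1\}.$$

Every member of the class of the label counts as a correct answer. With $d_H$ the Hamming distance and $\delta=1/24000$, define

$$L(\widehat{\mathbf y},\mathbf y)=\min\Big\{1,\frac{d_H(\widehat{\mathbf y},A_b)}{\delta l}\Big\}\qquad\text{for }\mathbf y\in A_b .$$

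Sequences with different tags differ everywhere. By (F2), distinct functions with the same tag differ in at least $39g$ groups. Hence $d_H(A_0,A_1)\ge39g>2\delta l$. In particular, $L$ is well defined, and the first assertion of Theorem 6 holds.

Fix representatives $\mathbf y^{(0)}\in A_0$ and $\mathbf y^{(1)}\in A_1$. Every prediction has loss one against at least one of them.

### 4.2. On-line lower bound

An on-line adversary can reveal the coefficients of a function one at a time, removing each before it asks about the next.

**Lemma 7.** *The loss $L$ satisfies $R_T\ge\frac14\sqrt{NT}$, where $N=\min\{T,(g+1)\lfloor\log p\rfloor\}$.*

*Proof.* Let $\lambda=\lfloor\log p\rfloor$. Index $2^\lambda$ of the experts by $j\in\{0,1\}^\lambda$, and let any others duplicate one of them.

Consider stages $(\nu,a)$, ordered by increasing $\nu\in[\lambda]$ and, for each $\nu$, by decreasing $a\in\{2g,\ldots,3g\}$. Stage $(\nu,a)$ determines a bit $b_{\nu,a}$. When it starts, the function

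$$f_{\nu,>a}=\sum_{a'>a}b_{\nu,a'}\varphi_{a'}$$

is known. Throughout this stage, at position $r$ of group $k$, expert $j$ predicts

$$\big(a,\ j_\nu\oplus\text{the $r$th bit of }f_{\nu,>a}(P_k)\big).$$

Divide the $T$ rounds among the first $N$ stages, giving each at least $\lfloor T/N\rfloor$ rounds. In every round, the label is $\mathbf y^{(0)}$ or $\mathbf y^{(1)}$ according to a fresh fair coin. Let $b_{\nu,a}$ be a majority class of its stage, and set the bits of unused stages to zero. Every learner has expected cumulative loss at least $T/2$.

Put $f_\nu=\sum_ab_{\nu,a}\varphi_a$. Consider the path that selects, at position $r$ of group $k$, the expert whose $\nu$th bit is the $r$th bit of $f_\nu(P_k)$ for every $\nu$. In stage $(\nu,a)$, it predicts

$$\mathbf w\Big(a,\sum_{a'\le a}b_{\nu,a'}\varphi_{a'}\Big)\in A_{b_{\nu,a}}.$$

It therefore errs only on the minority labels of each stage. By Khintchine's inequality, the expected regret is at least $\frac N2\sqrt{\lfloor T/N\rfloor/2}\ge\frac14\sqrt{NT}$. □

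### 4.3. A Kakeya inequality

The batch bound uses the fact that a small set cannot contain curves with many different leading directions. The proof adapts the method of multiplicities of Dvir et al. (2013) to our function field.

Recall that a polynomial $Q$ has multiplicity at least $u$ at a point if all its Hasse derivatives $Q^{(\alpha)}$ of order $|\alpha|<u$ vanish there. We use two facts from that paper. First, a derivative of order $|\alpha|$ lowers the multiplicity by at most $|\alpha|$. Second, every nonzero polynomial $Q$ in $\nu$ variables satisfies

$$\sum_{x\in\mathbb F_q^\nu}\operatorname{mult}(Q,x)\le q^{\nu-1}\deg Q. \tag{5}$$

**Lemma 8.** *Let $S\subseteq[n]$ satisfy $|S|>4D$, where $D\ge1$ is an integer, and let $E,K\subseteq\mathbb F_q^m$. Suppose that for every $e\in E$ there is $F\in\mathcal V_D^m$ with $\operatorname{lc}_D(F)=e$ coordinate-wise and $F(P_k)\in K$ for all $k\in S$. Then $|E|\le q|K|^{12}$.*

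*Proof.* If $E$ is nonempty then so is $K$, so we may assume that $|E|\ge q$. Choose $\nu\ge1$ with $q^\nu\le|E|<q^{\nu+1}$. Since $q=2^{12}$, it suffices to prove that $|K|\ge2^\nu$.

Under a uniformly random linear map $\mathbb F_q^m\to\mathbb F_q^\nu$, the expected number of ordered pairs in $E$ with equal images is at most

$$|E|+|E|^2q^{-\nu}\le2|E|^2q^{-\nu}.$$

By the Cauchy–Schwarz inequality, some such map sends $E$ onto at least $q^\nu/2$ points. Applying it to $E$, $K$ and the functions $F$ preserves the hypothesis and does not enlarge $K$. We may thus assume that $m=\nu$ and $|E|\ge q^\nu/2$.

Suppose that $|K|<2^\nu$. For a sufficiently large integer $u$,

$$\binom{4u+\nu}{\nu}>|K|\binom{2u+\nu-1}{\nu},$$

because the ratio of the two binomial coefficients tends to $2^\nu$. Counting linear constraints gives a nonzero polynomial $Q$ of degree $d\le4u$ with multiplicity at least $2u$ at every point of $K$. In particular, $d\ge2u$. Let $H$ be its homogeneous part of degree $d$.

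Fix $e\in E$, a corresponding $F$, and a multi-index $\alpha$ with $|\alpha|\le u$. The function $Q^{(\alpha)}(F)$ belongs to $\mathcal V_{(d-|\alpha|)D}$. For $k\in S$, expanding $Q^{(\alpha)}$ around $F(P_k)$ shows that this function vanishes to order at least $u$ at $P_k$. Since $u|S|>4uD\ge dD$, it is zero by (F2).

By (F1),

$$0=\operatorname{lc}_{(d-|\alpha|)D}\big(Q^{(\alpha)}(F)\big)=H^{(\alpha)}(e).$$

Thus $H$ has multiplicity greater than $u$ at every point of $E$. Inequality (5) now gives $uq^\nu/2<4uq^{\nu-1}$, which contradicts $q=2^{12}$. □

### 4.4. Batch learning guarantees

Each path defines a partial classifier. Set $\gamma_{\mathsf h}(\mathbf x)=b$ if $d_H(\mathsf h(\mathbf x),A_b)<\delta l$, and leave $\gamma_{\mathsf h}(\mathbf x)$ undefined if there is no such $b$.

A set of inputs is *shattered* if every binary labeling of it is realized by some $\gamma_{\mathsf h}$. The VC-dimension is the largest size of a shattered set.

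**Lemma 9.** *The partial class $\{\gamma_{\mathsf h}:\mathsf h\in[p]^l\}$ has VC-dimension at most $223\log p$.*

*Proof.* Suppose that $\mathbf x_1,\ldots,\mathbf x_m$ are shattered. For each $b\in\{0,1\}^m$, choose a path $\mathsf h_b$ realizing $b$. For each $i$, let $\mathbf w(a_{b,i},f_{b,i})\in A_{b_i}$ be within distance $\delta l$ of $\mathsf h_b(\mathbf x_i)$.

Call $i$ *faulty at $k$ for $b$* if these two sequences differ in group $k$. Let $\theta=24\delta=1/1000$, and let $\eta<0.0115$ be the binary entropy of $\theta$. There are at most $2^{\eta m}$ subsets of $[m]$ of size at most $\theta m$.

*Fixing the tags.* For each $b$, there are at most $m\delta l=\theta mn/2$ faulty pairs $(i,k)$. We can therefore choose a set $S_b$ of $n/2=21g$ groups, each with at most $\theta m$ faulty inputs.

The *type* of $b$ consists of three items: the set $S_b$, the twelve experts that $\mathsf h_b$ uses in the first group of $S_b$, and the set of inputs faulty at that group. There are at most $2^np^{12}2^{\eta m}$ types.

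Let $\mathcal B$ be the set of labelings of a most frequent type. Let $S$ be their common set of groups, and let $I$ be the set of inputs that are not faulty at its first group. For $i\in I$, the tag $a_{b,i}$ can be read from the predictions in that group. It therefore has the same value $a_i$ for all $b\in\mathcal B$.

Since $|I|\ge(1-\theta)m$, the set of restrictions $E=\{b|_I:b\in\mathcal B\}$ satisfies

$$\log|E|\ge(1-\eta-\theta)m-12\log p-n. \tag{6}$$

*Aligning the leading coefficients.* Different inputs may ask about different coefficients, but multiplication turns all of them into the same one. Since $5g-a_i\ge2g$, we can define

$$F_b=\big(\varphi_{5g-a_i}\,f_{b,i}\big)_{i\in I}\in\mathcal V_{5g}^I,\qquad b\in\mathcal B .$$

By (F1), $\operatorname{lc}_{5g}(F_b)=b|_I$.

For $k\in S$, the vector $F_b(P_k)$ is determined by the twelve experts used in group $k$, the set of inputs faulty at $k$, and the values $f_{b,i}(P_k)$ at those inputs. Hence $K=\{F_b(P_k):b\in\mathcal B,\ k\in S\}$ satisfies

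$$\log|K|\le\log n+12\log p+(\eta+12\theta)m. \tag{7}$$

Lemma 8 applies with $D=5g$, because $|S|=21g$. Combining it with (6) and (7) gives

$$(1-13\eta-145\theta)\,m\le156\log p+n+12\log n+12. \tag{8}$$

The coefficient of $m$ exceeds $0.7$.

*Removing the dependence on $n$.* For any integer $N\ge1$, consider $p^N$ experts indexed by $[p]^N$. For each $(i,\nu)\in[m]\times[N]$, form an input on which expert $(j_1,\ldots,j_N)$ predicts what expert $j_\nu$ predicts on $\mathbf x_i$. These $mN$ inputs are shattered, since a path can be chosen separately for each $\nu$.

Apply (8) with $mN$ and $p^N$ in place of $m$ and $p$. Dividing by $N$ and letting $N\to\infty$ yields $0.7m\le156\log p$. □

*Proof of Theorem 6.* The first assertion was verified in Section 4.1. The regret bound follows from Lemma 7 and $l=504g$.

For the batch bound, we use the agnostic learning theorem for partial classes of Alon et al. (2021). It states that, for a partial class of VC-dimension at most $v$, with $v\ge1$,

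$$O\Big(\frac{v\log^2(v/\epsilon)+\log(1/\zeta)}{\epsilon^2}\Big)$$

examples suffice to return, with probability at least $1-\zeta$, a total classifier whose error is at most $\epsilon$ above that of the best member of the class. An undefined value counts as an error. Taking $\zeta=1/(2T)$ gives expected excess error $O(\log(2T)\sqrt{v/T})$ from $T$ examples.

Apply this theorem to the class of Lemma 9, replacing each label $\mathbf y$ by the index $b(\mathbf y)$ of its class. If the returned classifier predicts $\widehat b$, output $\mathbf y^{(\widehat b)}$. The resulting loss is exactly $\mathbf 1_{\widehat b\ne b(\mathbf y)}$. On the other hand, every path satisfies

$$L(\mathsf h(\mathbf x),\mathbf y)\ge\mathbf 1_{\gamma_{\mathsf h}(\mathbf x)\ne b(\mathbf y)} .$$

The excess risk under $L$ is therefore at most the excess classification error, which is $O(\log(2T)\sqrt{\log p/T})$. □

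## 5. Discussion of other related work

On-line algorithms for paths were developed by Takimoto & Warmuth (2003), Kalai & Vempala (2005) and Koolen et al. (2010). Fan et al. (2025) compare Hedge with the minimax regret on general combinatorial sets, when the total loss of each action is bounded. Theorem 1 instead compares the on-line and batch minimax values on the same set, when each coordinate of the loss is bounded. The factor $\sqrt{\log d}$ mentioned in Section 1 follows from running exponential weights on an $\ell_1$-ball of radius $\Delta$, together with Lemma 2.

On-line and batch learning are known to differ for general hypothesis classes, with thresholds as the basic example (Littlestone, 1988). For linear problems, the distinction corresponds to that between martingale type and Rademacher type; see Srebro et al. (2011). These notions differ in general Banach spaces (James, 1978), while sequential and classical complexities are comparable in UMD spaces (Foster et al., 2017). The doubly exponential scales in Section 3 are familiar from chaining. An iterated logarithm also appears in the related problem of the cotype of operators on $\ell_\infty^d$ (Montgomery-Smith & Talagrand, 1991).

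Alon et al. (2020) and Ghazi et al. (2021) bound the growth of the Littlestone dimension when classes are combined by a Boolean rule. Lemmas 7 and 9 exhibit a single partial rule that increases the on-line complexity by a factor of order $l$ and the VC-dimension by only a constant factor. The passage from adaptive stages to a regret bound in Lemma 7 follows Ben-David et al. (2009).

Lemma 8 belongs to the line of work started by Dvir (2009). Versions for curves were proved by Ellenberg et al. (2010) and Dvir & Wigderson (2011), and the multiplicity argument is due to Dvir et al. (2013). Random projections and tensor powers are standard tools for such inequalities; see Green & Ruzsa (2019). What is specific to our argument is the alignment step in Lemma 9. It merges any fixed family of questions about leading coefficients into one Kakeya problem, although the same questions can be asked adaptively $\Omega(l)$ times.

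## 6. Conclusion

For the Hamming loss and path learners, a minimax regret bound gives a batch guarantee that is optimal within a factor $O(\sqrt{\log\log(lp)})$ on every set of paths, and this factor cannot be improved. For non-additive losses and unrestricted learners, the factor $\sqrt l$ in the regret can be unavoidable even when the batch problem has no dependence on $l$.

The loss of Section 4 was designed for this separation, and we do not give an efficient implementation of its batch learner. Our results also leave open the price for unrestricted learners on constrained sets of paths under the Hamming loss.
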